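# A Short Proof of Efficient Inverse Multiagent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit inverse multiagent learning, where stochastic gradients are used to find payoff parameters that make an observed policy profile a Nash equilibrium. Goktas et al. (2024) bound the complexity of stochastic gradient descent ascent on this problem by $O(\varepsilon^{-10})$, using a general theorem on nonconvex-nonconcave optimization. We give a self-contained proof in which convergence follows from one projection inequality, applied once to each side of the min-max problem. The same proof lowers the bound to $O(\varepsilon^{-5})$. The printed hypotheses of the original theorem do not imply the properties that its proof uses. We state them in the form needed, and show by two-state examples that the theorem fails otherwise.

## 1 Introduction

In a *Markov game*, players repeatedly observe a state, choose actions, and collect rewards. A profile of policies is a *Nash equilibrium (NE)* if no player gains by deviating alone. In an *inverse Markov game*, the equilibrium is observed and the parameters of the rewards are not. A solution, called an *inverse NE*, is any parameter vector under which the observed profile is an equilibrium.

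Goktas et al. (2024) treat this problem as a zero-sum game between a *stabilizer*, who proposes parameters, and a *destabilizer*, who proposes deviations. Their main learning result (Theorem 4.1) lets both take projected stochastic gradient steps, of sizes $\asymp\varepsilon^8$ and $\asymp\varepsilon^4$ respectively. It states that the average parameter is an $\varepsilon$-inverse NE once the number of steps is of order $\varepsilon^{-10}$ times a distribution mismatch coefficient.

The only proof we know rests on Theorem 2 of Daskalakis et al. (2020). That argument tracks two Moreau envelopes, one for each player, and bounds their gradients. It transfers gradient domination to the nonsmooth max-function by Danskin's theorem, and then converts near-stationarity into near-optimality.

**Contributions.** First, we replace this argument with two telescoping inequalities on function values (Theorem 3.1). The stabilizer needs only the usual regret bound for gradient descent. The destabilizer needs one envelope, which we never differentiate and only bound from below at two points. No subdifferential calculus, Danskin theorem, or regularity of proximal maps is involved. We also prove the required facts about Markov games (Lemma 1), so no cited result is used as a black box.

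Second, we obtain a stronger conclusion for the same algorithm (Theorem 3.2):

| Reference | Destabilizer step | Stabilizer step | Iterations | Expected error |
|---|---|---|---|---|
| Goktas et al. (2024) | $\varepsilon^4$ | $\varepsilon^8$ | $\varepsilon^{-10}$ | $\varepsilon$ |
| This work, same schedule | $\varepsilon^4$ | $\varepsilon^8$ | $\varepsilon^{-10}$ | $\varepsilon^2$ |
| This work, larger steps | $\varepsilon^2$ | $\varepsilon^4$ | $\varepsilon^{-5}$ | $\varepsilon$ |

Third, we correct the statement, which is false if read word for word (Remark 1 and Section 4.2). Theorem 3.1 assumes only the properties that the original proof claims and then uses, so it covers every game for which that proof is valid.

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\Pi_{\mathcal W}$ is the projection onto a closed convex set $\mathcal W$. All functions of the state are measurable. For a measure $\mu$ and a function $h$, we write $\mu h\doteq\int h\,d\mu$.

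**Mathematical Concepts.** Let $h$ be differentiable on a compact convex set $\mathcal X$. It is *$L$-smooth* if $\nabla h$ is $L$-Lipschitz, in which case
$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac L2\|y-x\|^2. \tag{1}$$
As an objective to be maximized, $h$ is *$\kappa$-gradient-dominated* if, for all $x\in\mathcal X$,
$$\max_{\mathcal X}h-h(x)\le\kappa\max_{z\in\mathcal X}\langle\nabla h(x),z-x\rangle.$$

**Dynamic Games.** A *parametric Markov game* has $n$ players, states $\mathcal S$, action profiles $\mathcal A=\prod_i\mathcal A_i$, and rewards $r_i(s,a;\theta)$ with $\theta\in\Theta$. It also has a transition kernel $p$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$. A *policy* is a map $\pi_i:\mathcal S\to\mathcal A_i$.

A policy profile $\pi$ induces a transition operator $P_\pi$ and, for each player, a reward function $r_{i,\pi}$ on states. With $R_\pi\doteq\sum_{k\ge0}\gamma^kP_\pi^k$, the *occupancy measure*, *value function*, and *payoff* are
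$$\delta^\pi\doteq\mu R_\pi,\qquad v_i^\pi\doteq R_\pi r_{i,\pi},\qquad u_i(\pi;\theta)\doteq\mu v_i^\pi .$$
The term $k=0$ shows that $\delta^\pi\ge\mu$.

## 3 Inverse Multiagent Reinforcement Learning

We observe a profile $\pi^\dagger$ that is an NE for some unknown $\theta^\dagger\in\Theta$. Its *exploitability* is
$$\varphi(\theta)\doteq\sum_i\Big[\sup_{\pi_i}u_i(\pi_i,\pi^\dagger_{-i};\theta)-u_i(\pi^\dagger;\theta)\Big].$$
Each summand is nonnegative and vanishes at $\theta^\dagger$, so $\min\varphi=0$. If $\varphi(\theta)\le\varepsilon$, no player can gain more than $\varepsilon$ by deviating, i.e., $\theta$ is an *$\varepsilon$-inverse NE*.

The destabilizer chooses from a policy class $\{\pi^x:x\in\mathcal X\}$. The objective is the *cumulative regret*
$$f(\theta,x)\doteq\sum_i\big[u_i(\pi_i^x,\pi_{-i}^\dagger;\theta)-u_i(\pi^\dagger;\theta)\big],\qquad \Phi(\theta)\doteq\max_{x\in\mathcal X}f(\theta,x).$$

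Suppressing $\theta$, write $\delta_i^x$ and $v_i^x$ for the occupancy measure and player $i$'s value function under $(\pi_i^x,\pi_{-i}^\dagger)$. The *advantage* and the *policy improvement objective* are
$$A_i^x(s,a_i)\doteq r_i(s,a_i,\pi^\dagger_{-i}(s);\theta)+\gamma\int v_i^x(s')\,p(ds'\mid s,a_i,\pi_{-i}^\dagger(s))-v_i^x(s),$$
$$B^x(y)\doteq\sum_i\int A_i^x(s,\pi_i^y(s))\,\delta_i^x(ds).$$

**Assumption 1 (Smooth Gradient-Dominated Game).**

1. (Compactness) $\mathcal S$ and $\mathcal A$ are nonempty and compact. $\Theta$ and $\mathcal X$ are nonempty, compact, and convex, with diameters at most $D$, where $D\ge1$.
2. (Smoothness) $p$ has a density $p(s'\mid s,a)$ with respect to a fixed probability measure $\nu$. The functions $r_i$, $p$, and $\pi^x$ are twice continuously differentiable in $(a,\theta)$, $a$, and $x$ respectively. They and these derivatives are uniformly bounded, as is automatic under joint continuity.
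3. (Gradient domination) For some $\rho>0$ and all $(\theta,x)$, the function $B^x$ is $\rho$-gradient-dominated.
4. (Closure) For all $(\theta,x)$, there is $x^+\in\mathcal X$ such that $\pi_i^{x^+}(s)$ maximizes $A_i^x(s,\cdot)$ for all $i$ and $s$.

**Assumption 2 (Convex Regret).** For all $x\in\mathcal X$, the function $f(\cdot,x)$ is convex.

**Assumption 3 (Finite Mismatch).** There is a *mismatch coefficient* $C<\infty$ such that, for all $\theta$ and $i$, some best response $\pi_i^*$ to $\pi^\dagger_{-i}$ satisfies $\delta^{(\pi_i^*,\pi^\dagger_{-i})}\le C\mu$.

For example, consider a finite game with mixed actions, tabular policies, rewards affine in $\theta$, and $\mu$ of full support. Then $B^x$ is affine, and the assumptions hold with $\rho=1$ and $C=1/((1-\gamma)\min_s\mu(s))$.

**Remark 1.** These are the hypotheses of Goktas et al., in the form their proof needs. They differ from the printed ones in three places, and Section 4.2 gives a counterexample to each printed version.

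- (a) Convexity is required of the cumulative regret, rather than of one-step reward differences.
- (b) The mismatch coefficient is that of best responses, rather than of $\pi^\dagger$.
- (c) Gradient domination is required of $B^x$, rather than state by state.

We read closure as in Bhandari & Russo (2019), on whom the original proof relies, with a single $x^+$ serving throughout. Since the output is random, we read the original guarantee in expectation, as in Daskalakis et al. (2020).

**Lemma 1.** *Under Assumptions 1 and 3, $f$ is continuously differentiable and $\Phi=\varphi$. Moreover, for some $L>0$ and all $\theta$, the function $f(\theta,\cdot)$ is $L$-smooth and $\rho C$-gradient-dominated.*

A *stochastic oracle*, queried at any $(\theta,x)$, uses fresh randomness to return unbiased estimates of $\nabla_\theta f$ and $\nabla_xf$, each with second moment at most $G^2$. Since the gradients are bounded, this is equivalent to the bounded-variance condition of Goktas et al. Section 4.4 builds such an oracle from simulated histories.

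> **Algorithm 1** (Goktas et al., 2024, Algorithm 2)
>
> **Inputs:** step sizes $\alpha,\beta>0$, horizon $T$, any $(\theta_0,x_0)\in\Theta\times\mathcal X$.
>
> For $t=0,\dots,T-1$, query the oracle at $(\theta_t,x_t)$ to obtain $(g_t^\theta,g_t^x)$, and set
> $$\theta_{t+1}=\Pi_\Theta[\theta_t-\alpha g_t^\theta],\qquad x_{t+1}=\Pi_{\mathcal X}[x_t+\beta g_t^x].$$
>
> **Output:** $\bar\theta\doteq\frac1N\sum_{t=0}^T\theta_t$, where $N\doteq T+1$.

The convergence result makes no reference to Markov games.

**Theorem 3.1.** *Let $\Theta,\mathcal X$ be compact convex sets of diameter at most $D$. Let $f$ be continuously differentiable, convex in $\theta$, and $L$-smooth and $\kappa$-gradient-dominated in $x$. Then, for every $\lambda\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb E\,\Phi(\bar\theta)-\min\Phi\le\frac{D^2}{2\alpha N}+\frac{\alpha G^2}2+\kappa\lambda LD^2+\frac\kappa\lambda\left(\frac{\beta G^2}2+\frac{\alpha G^2}{L\beta}+\frac{2GD}{L\beta N}\right).\tag{2}$$

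The first two terms bound the stabilizer's average regret. The others bound how far the destabilizer falls short of a best response, on average. To state the main theorem, put
$$K\doteq1+G^2+\rho C\left(2LD^2+G^2+\frac{2G^2+4GD}{L}\right).$$

**Theorem 3.2 (Complexity of Inverse Learning).** *Under Assumptions 1–3, let $\varepsilon\in(0,1)$ and $0<\lambda\le\varepsilon/K$. With $\beta=\lambda^2$, $\alpha=\lambda^4$, and any $T\ge D^2/(\lambda^4\varepsilon)$, Algorithm 1 satisfies $\mathbb E\,\varphi(\bar\theta)\le\varepsilon$. Furthermore:*

1. *(Original schedule) With $\beta=\varepsilon^4/K^2$, $\alpha=\varepsilon^8/K^4$, and $T\ge D^2K^4\varepsilon^{-10}$, we have $\mathbb E\,\varphi(\bar\theta)\le\varepsilon^2$. Thus $\bar\theta$ is an $\varepsilon$-inverse NE in expectation, and also with probability at least $1-\varepsilon$.*
2. *(Arbitrary constants) Every schedule with $\beta\asymp\varepsilon^4$, $\alpha\asymp\varepsilon^8$, and $T\in\Omega(\varepsilon^{-10})$ gives $\mathbb E\,\varphi(\bar\theta)=O(\varepsilon^2)$.*
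3. *(Larger steps) With $\beta=\varepsilon^2/K^2$ and $\alpha=\varepsilon^4/K^4$, any $T\ge D^2K^4\varepsilon^{-5}$ gives $\mathbb E\,\varphi(\bar\theta)\le\varepsilon$.*

The constants depend on the game, including its mismatch coefficient, as they do in the detailed statement in the appendix of Goktas et al. For $\varepsilon\le1/K$, one may simply take $\beta=\varepsilon^4$, $\alpha=\varepsilon^8$, and $T\ge D^2\varepsilon^{-9}$, with no mismatch factor in $T$.

## References

- A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.
- C. Daskalakis, D. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020. arXiv:2101.04233.
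- D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.
- I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- A. Feik, P. Pinson, and D. Paccagnan. Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200, 2026.
- D. Goktas, A. Greenwald, S. Zhao, A. Koppel, and S. Ganesh. Efficient inverse multiagent learning. *ICLR*, 2024. arXiv:2502.14160.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
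- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## 4 Appendix

### 4.1 Omitted Proofs

**Proof of Theorem 3.1.** Let the algorithm take one extra step, so that $(\theta_N,x_N)$ is defined. Write $\mathbb E_t$ for expectation given the iterates up to time $t$, and put
$$\Delta_t\doteq\Phi(\theta_t)-f(\theta_t,x_t)\ge0.$$
By Jensen's inequality, $\|\nabla_\theta f\|\le G$ and $\|\nabla_xf\|\le G$ everywhere.

Projecting onto $\mathcal W$ does not increase the distance to a point $z\in\mathcal W$. Expanding the square, for any random vector $\xi$ with $\mathbb E\|\xi\|^2\le G^2$,
$$\mathbb E\|z-\Pi_{\mathcal W}[w+\eta\xi]\|^2\le\|z-w\|^2-2\eta\langle\mathbb E\xi,z-w\rangle+\eta^2G^2.\tag{3}$$

*The stabilizer.* Let $\theta^*$ minimize $\Phi$. Using $f(\theta^*,x_t)\le\Phi(\theta^*)$, then convexity, then (3),
$$\begin{aligned}\Phi(\theta_t)-\Phi(\theta^*)-\Delta_t&\le f(\theta_t,x_t)-f(\theta^*,x_t)\le\langle\nabla_\theta f(\theta_t,x_t),\theta_t-\theta^*\rangle\\&\le\frac{\|\theta_t-\theta^*\|^2-\mathbb E_t\|\theta_{t+1}-\theta^*\|^2}{2\alpha}+\frac{\alpha G^2}2.\end{aligned}\tag{4}$$

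*The destabilizer.* Define
$$M_t\doteq\max_{y\in\mathcal X}\Big\{f(\theta_t,y)-\tfrac L2\|y-x_t\|^2\Big\},$$
and let $y$ be any maximizer. Let $g\doteq\nabla_xf(\theta_t,x_t)$, let $z$ maximize $\langle g,\cdot\rangle$ on $\mathcal X$, and put $w\doteq x_t+\lambda(z-x_t)\in\mathcal X$. Then
$$\langle g,y-x_t\rangle\ \ge\ M_t-f(\theta_t,x_t)\ \ge\ \langle g,w-x_t\rangle-L\|w-x_t\|^2\ \ge\ \frac{\lambda\Delta_t}\kappa-\lambda^2LD^2.\tag{5}$$
The first inequality is (1) at $y$. The second uses $w$ as a candidate in $M_t$, and then (1) at $w$. The third is gradient domination.

Now use $y$ as a candidate in $M_{t+1}$. The stabilizer's step lowers $f(\cdot,y)$ by at most $G\,\mathbb E_t\|\theta_{t+1}-\theta_t\|\le\alpha G^2$ in expectation. Hence, by (3),
$$\mathbb E_tM_{t+1}\ge\mathbb E_t\Big[f(\theta_{t+1},y)-\tfrac L2\|y-x_{t+1}\|^2\Big]\ge M_t-\alpha G^2+L\beta\langle g,y-x_t\rangle-\tfrac L2\beta^2G^2.$$
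Substituting (5) and rearranging,
$$\Delta_t\le\kappa\lambda LD^2+\frac\kappa\lambda\left(\frac{\beta G^2}2+\frac{\alpha G^2}{L\beta}+\frac{\mathbb E_tM_{t+1}-M_t}{L\beta}\right).\tag{6}$$

*Summing.* Add (4) and (6), take expectations, and average over $t=0,\dots,T$. Both differences telescope. Each $M_t$ lies between $\min f$ and $\max f$, so $M_N-M_0\le2GD$. Finally, $\Phi$ is a maximum of convex functions, so $\Phi(\bar\theta)\le\frac1N\sum_t\Phi(\theta_t)$. This gives (2). ∎

Deterministic step sizes that vary with $t$ within constant factors change (2) only by a constant factor. Indeed, (4) and (6) still telescope after multiplication by $\alpha_t$ and $\beta_t$ respectively, and both $\Delta_t$ and $\Phi(\theta_t)-\Phi(\theta^*)$ are nonnegative.

**Proof of Lemma 1.** Fix a player $i$. Let $P_x,R_x,r_x$ be the operators and reward function of $(\pi_i^x,\pi^\dagger_{-i})$. The player's payoff is $\sum_k\gamma^k\mu P_x^kr_x$.

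*Smoothness.* A partial derivative of $\mu P_x^kr_x$ in $(\theta,x)$, of order at most two, is a sum of at most $(k+1)^2$ products, each with at most two differentiated factors. On bounded functions, $P_x$ has norm one, and its derivatives have uniformly bounded norm by Assumption 1.2. The differentiated series therefore have terms $O((k+1)^2\gamma^k)$ and converge uniformly. The same holds for $u_i(\pi^\dagger;\theta)$. Thus $f$ has bounded second derivatives, which gives $L$.

*The gradient.* Differentiating term by term,
$$\nabla_x(\mu R_xr_x)=\mu R_x\big(\nabla_xr_x+\gamma(\nabla_xP_x)R_xr_x\big)=\nabla_y\,\delta_i^x\big(r_y+\gamma P_yv_i^x-v_i^x\big)\Big|_{y=x}.$$
Summing over players gives $\nabla_xf(\theta,x)=\nabla B^x(x)$.

*Gradient domination.* The Bellman equation gives $A_i^x(s,\pi_i^x(s))=0$. Hence $B^x(x)=0$, and $A_i^+(s)\doteq\max_{a_i}A_i^x(s,a_i)$ is nonnegative. Let $P_*,R_*,r_*,\delta_*$ belong to the best response $\pi_i^*$ of Assumption 3. Since $R_*(I-\gamma P_*)=I$ and $\delta_*\le C\mu\le C\delta_i^x$,
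$$u_i(\pi_i^*,\pi^\dagger_{-i};\theta)-u_i(\pi_i^x,\pi^\dagger_{-i};\theta)=\delta_*\big(r_*+\gamma P_*v_i^x-v_i^x\big)\le\delta_*A_i^+\le C\,\delta_i^xA_i^+.$$
By closure, $\sum_i\delta_i^xA_i^+=B^x(x^+)$. Summing over players and applying Assumption 1.3,
$$0\le\varphi(\theta)-f(\theta,x)\le C\big(B^x(x^+)-B^x(x)\big)\le\rho C\max_{z\in\mathcal X}\langle\nabla_xf(\theta,x),z-x\rangle.$$
At a maximizer of $f(\theta,\cdot)$ the right side is zero, so $\Phi=\varphi$. The display is then the claimed gradient domination. ∎

**Proof of Theorem 3.2.** By Lemma 1 and Assumption 2, the bound (2) holds with $\kappa=\rho C$, and its left side is $\mathbb E\,\varphi(\bar\theta)$. Take $\beta=\lambda^2$, $\alpha=\lambda^4$, and $N\ge D^2/(\lambda^4\varepsilon)\ge\lambda^{-4}$. The first term of (2) is at most $\varepsilon/2$, and the others sum to at most $K\lambda/2\le\varepsilon/2$.

Part 3 is the case $\lambda=\varepsilon/K$. Part 1 is Part 3 with $\varepsilon^2$ in place of $\varepsilon$, followed by Markov's inequality. For Part 2, put $\lambda=\varepsilon^2$ in (2), which makes every term $O(\varepsilon^2)$. ∎

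### 4.2 Counterexamples

These examples justify Remark 1 and are not used in the proofs. Each has one player, $\mathcal S=\{0,1\}$, $\Theta=[0,1]$, and $\pi^\dagger\equiv0$. Each satisfies our assumptions, except that one of them is replaced by its printed version. The oracle returns exact gradients, and the step sizes are arbitrary.

**(a) Convex one-step regret does not suffice.** Let the action $a\in[0,1]$ be the probability that the next state is $1$. Take $\mu$ uniform, $\pi^x\equiv x\in[0,1]$, $r(s,a;\theta)=(1-\theta^2)s$, and $\theta^\dagger=1$.

Every difference $r(s,b;\theta)-r(s,a;\theta)$ is zero, hence convex in $\theta$. Advantages are affine in $a$, values are affine in $x$, and $a=1$ always maximizes the advantage. However,
$$f(\theta,x)=(1-\theta^2)\,\frac{\gamma x}{1-\gamma}.$$
Started at $\theta_0=0$, the parameter never moves, and $\varphi(\bar\theta)=\gamma/(1-\gamma)$. The same happens with the sampled gradients of Goktas et al., because $\nabla_\theta r$ vanishes identically at $\theta=0$.

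**(b) The mismatch coefficient of $\pi^\dagger$ does not suffice.** Keep these transitions, and start the game in state $0$. Take $\pi^x(s)=x(s)$ with $x\in[0,1]^2$, $r(s,a;\theta)=\theta sa$, and $\theta^\dagger=0$.

Then $\delta^{\pi^\dagger}=\mu/(1-\gamma)$, so the coefficient of $\pi^\dagger$ is as small as possible. But $f(\theta,x)=0$ whenever $x(0)x(1)=0$, so all partial derivatives vanish at $(\theta,x)=(1,0)$. Started there, the algorithm never moves, although $\varphi(1)=\gamma/(1-\gamma)$.

**(c) Gradient domination at each state does not suffice.** Let the states be independent and uniform. Take $\mathcal A=\mathcal X=[0,1]^2$, $\pi^x\equiv x$, $\theta^\dagger=0$, and
$$r(s,a;\theta)=-\theta\,(1-a(s))\,(1+a(1-s)).$$
The advantage at state $s$ equals $r$ up to a constant. It is affine in $a(s)$, and setting $a(s)=1$ attains its global maximum. It is therefore $1$-gradient-dominated, and closure holds with $x^+=(1,1)$. Yet $f(\theta,x)=\theta\,x(0)x(1)/(1-\gamma)$. The algorithm again stays at $(\theta,x)=(1,0)$, although $\varphi(1)=1/(1-\gamma)$.

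### 4.3 Related Work

**Min-Max Optimization.** The closest analysis is that of Daskalakis et al. (2020), which builds on Lin et al. (2020). Their theorem allows a minimizing player whose objective is merely gradient-dominated, and we do not reprove it in that generality. The idea of following the maximizing player's envelope while the opponent drifts is theirs. Our simplification is to use convexity in $\theta$ from the start and to compare function values throughout. This removes the minimizing player's envelope and the conversions between stationarity and optimality.

**Stochastic Optimization.** Inequality (4) is the regret bound of Zinkevich (2003). The quantity $M_t$ is a Moreau envelope up to sign, and reusing its maximizer at the next step is the device of Davis & Drusvyatskiy (2018). The test point $w$ is a Frank–Wolfe step. Fatkhullin et al. (2024) test the envelope at a similar interpolated point to obtain function-value bounds under hidden convexity.

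**Policy Gradient Methods.** Lemma 1 is not new in substance. Its proof follows Bhandari & Russo (2019) and uses the performance difference identity of Kakade & Langford (2002). Agarwal et al. (2021) treat the tabular case.

**Inverse Reinforcement Learning and Inverse Game Theory.** Pairing a no-regret reward player with a best-responding policy player goes back at least to Syed & Schapire (2007). Feik et al. (2026) run mirror descent against exact best responses in inverse games, and Schlaginhaufen & Kamgarpour (2026) discuss a reduction to no-regret learning by both players. In Algorithm 1 the destabilizer takes just one noisy projected step per round. Inequality (6) shows that, on average, this step can replace a best response.

### 4.4 Gradient Estimators

Our results hold for any stochastic oracle. For completeness, we construct one from a simulator that returns rewards, transition densities, and their gradients, and that can be started from $\nu$.

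Stop each simulated history with probability $1-\gamma$ after every step. Along a history of $\pi$ started from $\mu$, the sum $\sum_kh(S_k)$ then has mean $\delta^\pi h$.

To estimate $\nabla_\theta f$, sum $\nabla_\theta r_i$ along a history of $(\pi_i^x,\pi^\dagger_{-i})$, subtract the corresponding sum along a history of $\pi^\dagger$, and add over players.

To estimate $\nabla_xf$, fix a player $i$. Let $(S_k)$ be a history of $(\pi_i^x,\pi^\dagger_{-i})$, and let $p_x$ be its transition density. Independently draw $S'\sim\nu$, and let $V$ be player $i$'s total reward along a fresh history of the same profile started at $S'$. Since $\mathbb E[V\mid S']=v_i^x(S')$, the sum
$$\sum_k\big[\nabla_xr_x(S_k)+\gamma V\,\nabla_xp_x(S'\mid S_k)\big]$$
has mean $\delta_i^x\big(\nabla_xr_x+\gamma(\nabla_xP_x)v_i^x\big)$. By the proof of Lemma 1, adding these sums over players gives an unbiased estimate of $\nabla_xf$.

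Each of the finitely many sums above is bounded in norm by a constant times a history length, or times a product of two independent history lengths. These lengths are geometric, so the second moments are bounded uniformly in $(\theta,x)$.
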